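\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amsfonts}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}
\def\1{{\bf 1}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\dv{\operatorname{div}}

\begin{document}

\title{Distributed averaging on the square grid\\ in diameter time without memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a line, a smooth averaging algorithm that stores one number per agent needs a time of the order of the squared diameter. We show that this obstruction disappears in two dimensions. On the square grid with $n$ nodes there is a linear nearest neighbor iteration, with fixed weights and one number per agent, that reaches relative error $\epsilon$ in $O(\sqrt n\log(1/\epsilon))$ rounds. For fixed $\epsilon$ this is optimal up to a constant, even among algorithms with unlimited memory. The iteration never increases the sample variance, and with locally adjusted weights it converges on every graph sequence that is connected in the long run. More generally, on any connected union of sufficiently large blocks of $\Z^2$ with algebraic connectivity $\lambda$, the best smooth memoryless algorithm that never increases the variance halves the error in $\Theta(\lambda^{-1/2})$ rounds. The weights are nonsymmetric and some are negative, and on the grid both features are necessary. Our constants are large.
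\end{abstract}

\section{Introduction}

This paper asks whether agents need memory in order to average quickly. Olshevsky and Tsitsiklis \cite{OT} studied algorithms in which every agent stores one real number and replaces it by a smooth function of the numbers in its neighborhood. They proved that such algorithms need order $n^2$ rounds on a line of $n$ agents. They took this as evidence that faster averaging calls for a larger state space, and the standard acceleration methods do enlarge it.

The networks that motivate the subject, such as fields of sensors, are usually two-dimensional. We show that on the planar lattice the square-root speedup associated with memory can be had with no memory at all. Moreover, it is compatible with convergence under arbitrary link failures, which is the main attraction of memoryless algorithms.

\subsection{Background and basic definitions.}

\noindent {\bf Local averaging algorithms:} We use the model of \cite{OT}. Agent $i\in\{1,\ldots,n\}$ holds a number $x_i(t)$. In round $t$ it learns the numbers of its neighbors in an undirected graph $G(t)$ and computes
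\begin{equation}\label{update}
x_i(t+1)=f_{i,G(t)}\big(x_i(t),\,(x_j(t))_{j\sim i}\big),
\end{equation}
where $f_{i,G(t)}$ is differentiable. As in the Metropolis method, an agent knows which neighbor sent which number. Write $\bar x$ for the average of the initial values and $\1$ for the vector of ones. The rule is a {\em local averaging algorithm} if $x(t)\to\bar x\1$ whenever
\begin{equation}\label{conn}
\textstyle\bigcup_{s\ge t}G(s)\ \mbox{ is connected for every } t .
\end{equation}

We call a rule {\em dissipative} if the sample variance $\|x(t)-\bar x\1\|^2$ never increases. We call it {\em positive} if it maps nonnegative vectors to nonnegative vectors. All norms are Euclidean.

\medskip
\noindent {\bf Convergence time:} Suppose that $G(t)=G$ for all $t$. We let $T_G(\epsilon)$ be the least $T$ such that
\[ \|x(t)-\bar x\1\|\le\epsilon\,\|x(0)-\bar x\1\| \]
for all $t\ge T$ and all $x(0)$. We write $\Delta$ for the Laplacian of $G$ and $\lambda$ for its second smallest eigenvalue, and we put $\|\nabla x\|^2=x^*\Delta x$. The square grid with $n$ nodes has diameter of order $\sqrt n$, and its $\lambda$ is of order $1/n$.

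\medskip
\noindent {\bf Thick regions:} Let $M=30000$. Divide each coordinate axis of $\Z^2$ into intervals containing between $M$ and $2M$ integers, and call the product of two such intervals a {\em block}. A {\em thick region} is a connected subgraph of $\Z^2$ induced by finitely many blocks. Every rectangle with both sides at least $M$ is a thick region. A general thick region may have holes, corridors and bottlenecks.

\subsection{Examples.}

The following methods and results are the closest to ours.

\begin{enumerate}
\item The max-degree and Metropolis methods are positive and dissipative. On a graph of bounded degree they need order $1/\lambda$ rounds. Xiao and Boyd \cite{XB} observed that negative weights can help. If the weights remain symmetric, however, the order stays $1/\lambda$ (Theorem \ref{lower}(b) below).

\item Momentum methods keep a second number at every agent and reduce $1/\lambda$ to about $\lambda^{-1/2}$ on a fixed graph \cite{MGS,OCR,O}. Lifted Markov chains also gain speed by adding states \cite{DHN,CLP,JSS}. Other fast schemes change their weights according to a schedule, and so need a counter \cite{N,HJOV}.

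\item Nonsymmetric doubly stochastic matrices need no memory. They do not improve the order of the mixing time on a cycle \cite{G}, although they help when edges are added to it \cite{GH}. On the two-dimensional torus with $n$ nodes, Chatterjee \cite{C} found a translation invariant walk whose {\em time averages} converge in order $n^{2/3}$ steps, and showed that this order is the best possible among such walks. The iterates of that walk still take order $n$ steps to converge.
\end{enumerate}

\subsection{Our contribution}

For every thick region $G$ we construct a linear, dissipative local averaging algorithm with
\[ T_G(\epsilon)\le C\lambda^{-1/2}\log\frac1\epsilon , \]
where $C$ is an absolute constant. For $\epsilon=1/2$ no dissipative local averaging algorithm is faster by more than a constant factor. On the square grid the bound is $O(\sqrt n\log(1/\epsilon))$.

We also show that neither symmetric nor positive rules can do the same. On the square grid, symmetric weights need $\Omega(n)$ rounds and positive algorithms need $\Omega(n^{2/3})$.

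The speed guarantee concerns a fixed graph. When links fail we prove convergence and monotonicity of the variance, but we give no rate. The weights are designed with knowledge of $G$, and the constants are too large for the construction to be used as it stands.

\section{Formal statement and proof of main result}

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line. ``Bounded'' means bounded by such a constant.

\begin{theorem}\label{main}
Let $G$ be a thick region. For every graph $H$ on the nodes of $G$ there is a real matrix $A_H$, whose off-diagonal entries vanish outside the edges of $H$, such that the iteration
\[ x(t+1)=A_{G(t)}\,x(t) \]
has the following properties.
\begin{enumerate}
\item[(a)] It preserves the average and never increases the sample variance. It converges to $\bar x\1$ for every graph sequence satisfying (\ref{conn}).
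\item[(b)] For all $0<\epsilon\le1/2$,
\[ T_G(\epsilon)\le C\lambda^{-1/2}\log(1/\epsilon). \]
\item[(c)] Given $G$, row $i$ of $A_H$ depends only on the edges of $H$ at $i$, and on which edges of $G$ within a bounded distance of $i$ belong to $H$.
\end{enumerate}
\end{theorem}

\medskip
\noindent {\bf Remark:} The $N\times N$ grid has $\lambda=2-2\cos(\pi/N)$, so the bound in (b) is $O(N\log(1/\epsilon))$. The finitely many grids with $N<M$ are covered by the Metropolis method, at the cost of a larger constant.

No algorithm, whatever its memory, can halve the error in $T=o(N)$ rounds. To see this, give the value $1$ to the left half of the grid and $0$ to the right half. An agent at distance more than $T$ from the dividing line cannot distinguish this input from a constant one, so at time $T$ it must report its own initial value. All but $O(TN)$ agents therefore still have their initial error.

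\subsection{Proof of Theorem \ref{main}.}

We begin with an outline. The matrix will have the form
\[ A=I-h(K+S+\gamma\Delta),\qquad \gamma=\sqrt\lambda , \]
where $h$ is a small constant.

The antisymmetric matrix $K$ is a circulation on a sparse network of lattice paths. Alternate nodes of these paths act as voltages and as currents, and $K$ couples them as in a wave equation. The idea is borrowed from circuit theory, where a gyrator and a capacitor can replace an inductor \cite{T}. The term $\gamma\Delta$ damps the waves at the critical rate.

A step along $K$ alone would increase the variance. To prevent this we need a symmetric matrix $S$ that dominates $K^TK$ but offers no resistance to steady currents. The matrix $K^TK$ would do, except that it couples nodes at distance two, and these couplings cross one another. The main step is to obtain the same effect using lattice edges only. This is where negative weights enter.

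\medskip
\noindent {\bf The wall.} Put $a=3000$. The {\em bricks} are the closed rectangles
\[ [ia,(i+2)a]\times[ja,(j+1)a],\qquad i+j \mbox{ even}. \]
They tile the plane. The points $(ia,ja)$ are called {\em junctions}. They divide the boundaries of the bricks into segments of length $a$, called {\em arms}. Two horizontal arms and one vertical arm meet at each junction, and any two of these three lie on a common brick. The tiling is combinatorially the hexagonal one, so we can fix a periodic coloring of the bricks by $1,2,3$ in which touching bricks have different colors.

Let $\mathcal B$ be a finite family of bricks. Let $\Gamma$ be the graph formed by the junctions and arms of the bricks in $\mathcal B$. A {\em flow} $j$ on $\Gamma$ assigns a complex number $j_{v,e}$ to each arm $e$ and endpoint $v$, with opposite values at the two endpoints of an arm. Its norm is computed with one term per arm. Its divergence is $(\dv j)_v=\sum_e j_{v,e}$, which we extend by zero to the other lattice nodes.

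\begin{lemma}\label{hardware}
For every $\mathcal B$ there are a real antisymmetric matrix $K$ and a real positive semidefinite matrix $S$, indexed by lattice nodes, with $K\1=S\1=0$ and the following properties.
\begin{enumerate}
\item Their entries are bounded. Their off-diagonal entries are supported on lattice edges in bricks that belong to or touch a member of $\mathcal B$. Their rows at the centers of bricks are zero. Each row depends only on the members of $\mathcal B$ within a bounded distance.
\item $\|Kx\|^2\le C\,x^*Sx$ for every $x$.
\item For every flow $j$ on $\Gamma$ there is a vector $\phi$, supported on the bricks mentioned in part 1, such that
\[ K\phi=\dv j,\quad \phi^*S\phi=\|\dv j\|^2,\quad \|\phi\|\le C\|j\| . \]
\end{enumerate}
\end{lemma}

\medskip
We prove this after describing the layout and establishing a lemma about a single brick.

\medskip
\noindent {\bf Rails and terminals.} Number the nodes of each arm of $\Gamma$ by their positions $0,\ldots,a$, from left to right or from bottom to top. The nodes at positions $1000$ and $2001$ are the {\em even gate} and the {\em odd gate} of the arm.

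Each arm of $\Gamma$ has two {\em rails}, which are parallel lattice paths at distance one from it, one on each side. The odd rail occupies positions $1,\ldots,a-1$, and the even rail positions $2,\ldots,a-2$. A vertical arm has its odd rail on the right. A horizontal arm has its odd rail on the side facing away from the vertical arm of the tiling at its left endpoint.

With this choice all rails are disjoint. Indeed, take a junction at the origin whose vertical arm points up. The rails of the vertical arm start at $(1,1)$ and $(-1,2)$. Those of the right arm start at $(1,-1)$ and $(2,1)$, and those of the left arm at $(-1,1)$ and $(-2,-1)$. Each rail runs away from the junction. The case of a downward arm is the mirror image.

Delete the rail nodes at the two gate positions. Each rail then has three pieces. These contain the rail nodes at positions $500$, $1500$ and $2500$, which we call {\em taps}. The {\em terminals} of a brick are
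\begin{itemize}
\item the gates on its boundary,
\item the taps in its interior, and
\item the midpoints of its horizontal sides, if they are junctions of $\Gamma$.
\end{itemize}
A brick has at most $32$ terminals. From each terminal we can draw a straight lattice path, called its {\em ray}, perpendicular to the adjacent side and into the brick, to any depth up to $128$. Apart from its first node, a ray meets no rail or arm. Rays from the same side are at least $499$ apart, and each is at least $499$ away from the ends of that side.

A {\em lattice form} is a quadratic form $\sum s_{pq}(x_p-x_q)^2$, where the sum is over lattice edges and the coefficients $s_{pq}$ are real numbers of either sign.

\begin{lemma}\label{brick}
Let $t=(t_1,\ldots,t_k)$ denote the values at the terminals of a brick, and let real numbers $b_{ij}$, $i<j$, be given. There is a lattice form that equals
\begin{equation}\label{schur}
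\sum_{i<j}b_{ij}(t_i-t_j)^2+P(y-Et).
\end{equation}
Here $y$ lists the values at certain interior nodes of the brick, which include neither its center nor any rail node. The form $P$ is positive definite and the map $E$ is linear.
\end{lemma}

\begin{proof}
We first show how two paths can cross without interacting. Take a $3\times3$ square of nodes. Let $z$ be the value at its center, $p_1,p_2$ the values at one pair of opposite side midpoints, and $q_1,q_2$ the values at the other pair. Let $r_{kl}$ be the value at the corner adjacent to $p_k$ and $q_l$. Define the lattice form
\begin{align*}
X={}&4\sum_{k}\big[(z-p_k)^2+(z-q_k)^2\big]\\
&+\sum_{k,l}\Big[(r_{kl}-p_k)^2-\tfrac12(r_{kl}-q_l)^2\Big].
\end{align*}
Let $m$ be the mean of $p_1,p_2,q_1,q_2$. The first line equals $16(z-m)^2$ plus the six squared differences of these four numbers; this is the classical star--mesh identity. Each bracket in the second line equals $\frac12(r_{kl}-2p_k+q_l)^2-(p_k-q_l)^2$. Therefore
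\begin{align}
X={}&(p_1-p_2)^2+(q_1-q_2)^2+16(z-m)^2\nonumber\\
&+\tfrac12\sum_{k,l}(r_{kl}-2p_k+q_l)^2 .\label{cross}
\end{align}

Let ring $i$ be the rectangular lattice cycle at depth $4i$ inside the brick. Wire $i$ consists of ring $i$ and the ray from terminal $i$ to that ring. For $i<j$, wires $i$ and $j$ meet in exactly one node, where ray $j$ crosses ring $i$. The $3\times3$ squares centered at these crossings are disjoint.

Let $W$ be the lattice form obtained by placing $X$ on each of these squares and giving coefficient $1$ to every other edge of the wires. Let $y$ list the values at the nonterminal nodes used. By (\ref{cross}), $W\ge0$. Moreover, $W=0$ exactly when wire $i$ carries the value $t_i$ at all nodes other than the crossings, for each $i$, and $z=m$ and $r_{kl}=2p_k-q_l$ in every square. Thus $W$ is a positive definite form in $y-E_0t$, for a linear map $E_0$.

In the square where wires $i$ and $j$ cross, put $d_{ij}=r_{11}-p_1$. This is a difference along a lattice edge, and it equals $\pm(t_i-t_j)$ when $y=E_0t$. Consider the lattice form
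\[ W_{\mu,\beta}=\mu W+\sum_{i<j}\beta_{ij}d_{ij}^2 , \]
where $\beta$ lies in the closed unit ball around $b$. For large $\mu$, its restriction to $t=0$ is positive definite in $y$, uniformly in $\beta$. Its minimum over $y$ is a quadratic form in $t$ that is unchanged when a constant is added to $t$. Hence this minimum can be written uniquely as
\[ \sum_{i<j}\Phi_{ij}(\beta)(t_i-t_j)^2 . \]

Completing the square in $y-E_0t$ shows that $\Phi$ is continuous and that $\Phi(\beta)=\beta+O(1/\mu)$ uniformly on the ball. For large $\mu$, the map $\beta\mapsto b+\beta-\Phi(\beta)$ therefore sends the ball into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(\beta)=b$. The corresponding form $W_{\mu,\beta}$ equals (\ref{schur}).
\end{proof}

\medskip
\noindent {\bf Proof of Lemma \ref{hardware}:} Give each brick of $\mathcal B$ its color as a value, and give all other bricks the value $0$. For an arm $e$ leaving a junction $v$, let $F_{v,e}$ be the value of the brick on its left minus the value of the brick on its right. Then $F$ is a flow on $\Gamma$ with $\dv F=0$, and $1\le|F_{v,e}|\le3$ on every arm of $\Gamma$.

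If $p,q$ are consecutive nodes of $e$, in the direction away from $v$, set $K_{pq}=F_{v,e}=-K_{qp}$. All other entries of $K$ are zero. Clearly $K\1=0$. At an interior node $p$ of an arm, with neighbors $p^-$ and $p^+$ in this direction,
\begin{equation}\label{K1}
(Kx)_p=F_{v,e}\,(x_{p^+}-x_{p^-}).
\end{equation}
At a junction $v$, whose neighbor on $e$ is $q(v,e)$,
\begin{equation}\label{K2}
(Kx)_v=\sum_e F_{v,e}\,x_{q(v,e)} .
\end{equation}

Next define a quadratic form $Q$. It contains the term $(x_p-x_q)^2$ for each of the following pairs:
\begin{enumerate}
\item[(i)] two consecutive nodes of a piece of a rail;
\item[(ii)] a rail node and the arm node beside it, when the position has the parity of the rail;
\item[(iii)] a tap and the gate of the same arm that has the parity of the tap's rail;
\item[(iv)] the even gates of two arms of $\Gamma$ with a common junction;
\item[(v)] a junction and the even gate of a horizontal arm of $\Gamma$ at that junction.
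\end{enumerate}
In addition, for each junction $v$ of $\Gamma$, it contains the term
\begin{equation}\label{junction}
\Big(\sum_e F_{v,e}\,x_{o(e)}\Big)^2 ,
\end{equation}
where $o(e)$ is the odd gate of $e$. Since $\dv F=0$, the term (\ref{junction}) equals
\[ -\sum_{\{e,e'\}}F_{v,e}F_{v,e'}\,(x_{o(e)}-x_{o(e')})^2 , \]
the sum being over pairs of distinct arms of $\Gamma$ at $v$.

The pairs in (i) and (ii) are lattice edges. The pairs in (iii)--(v), and the pairs $o(e),o(e')$ above, consist of two terminals of a common brick. Assign each such term to a brick of this kind, and apply Lemma \ref{brick} in every brick that receives a term. The auxiliary nodes of different bricks are disjoint. We obtain a lattice form
\begin{equation}\label{Sform}
x^TSx=Q(x)+\sum_{\rm bricks}P(y-Et)\ \ge\ Q(x)\ \ge\ 0 .
\end{equation}
The data for a brick are determined by the values of that brick and its six neighbors. So only finitely many instances of Lemma \ref{brick} occur, and we fix one solution for each. This gives part 1.

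Take two nodes of an arm whose positions have the same parity, endpoints included. They are joined by a chain of boundedly many pairs of types (i)--(v). For the endpoints of a vertical arm this uses the fact that each junction of $\Gamma$ has degree at least two, and hence has a horizontal arm in $\Gamma$. It follows that each of (\ref{K1}) and (\ref{K2}) is a bounded linear combination of boundedly many nearby linear forms whose squares appear in $Q$. Thus $\|Kx\|^2\le CQ(x)$ for real $x$. Part 2 follows from (\ref{Sform}), applied to real and imaginary parts.

For part 3, let $\phi$ equal $j_{v,e}/F_{v,e}$ at the odd positions of arm $e$ and on all of its odd rail. This ratio does not depend on the endpoint $v$. Let $\phi$ be zero at even positions and on even rails. Put $y=Et$ in every brick, and let $\phi$ vanish elsewhere. Then $\|\phi\|\le C\|j\|$, and (\ref{K1}) and (\ref{K2}) give $K\phi=\dv j$. All terms of (\ref{Sform}) vanish at $\phi$ except those in (\ref{junction}), which add up to $\|\dv j\|^2$. \hfill {\bf q.e.d.}

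\medskip
\noindent {\bf Definition of the algorithm.} Mark the center of each block of $G$, and join the centers of adjacent blocks by straight segments. Let $\mathcal B_G$ consist of the bricks that meet these centers or segments. A brick that touches a member of $\mathcal B_G$ lies within $\ell^\infty$ distance $4a$ of them. Since $M=10a$, all its lattice nodes and edges belong to $G$.

Given $H$, keep a brick of $\mathcal B_G$ if $H$ contains every lattice edge of that brick and of the bricks touching it. Let $K_H$ and $S_H$ be the matrices of Lemma \ref{hardware} for the bricks that are kept. Let $\Delta_H$ be the Laplacian of $H$, with weight $1$ on edges of $G$ and weight $1/n$ on all other edges. Put $\gamma=\sqrt\lambda\le\sqrt8$ and
\[ L_H=K_H+S_H+\gamma\Delta_H,\qquad A_H=I-hL_H . \]
The matrix $A_H$ is supported on $H$, its rows and columns sum to one, and it satisfies part (c) of the theorem.

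\begin{lemma}\label{energy}
There is an absolute constant $h>0$ such that, for all $H$ and all complex vectors $x$,
\[ \|A_Hx\|^2\le\|x\|^2-h\,x^*(S_H+\gamma\Delta_H)x . \]
In particular, $\|A_Hx\|=\|x\|$ only if $A_Hx=x$ and $\Delta_Hx=0$.
\end{lemma}

\begin{proof}
The matrix $D=S_H+\gamma\Delta_H$ is positive semidefinite and has bounded norm, so $\|Dx\|^2\le Cx^*Dx$. By part 2 of Lemma \ref{hardware}, $\|L_Hx\|^2\le C_0\,x^*Dx$ for an absolute constant $C_0$. Now
\[ \|A_Hx\|^2=\|x\|^2-2h\,x^*Dx+h^2\|L_Hx\|^2 , \]
and we take $h=1/C_0$. If the norm is preserved then $x^*Dx=0$, and so $L_Hx=0$ and $\Delta_Hx=0$.
\end{proof}

\medskip
For the speed estimate we take $H=G$ and drop the subscripts. Thus $\Gamma$ is now the graph of junctions and arms of $\mathcal B_G$.

We will use the following elementary fact. Suppose that, in a graph of bounded degree, every node is within a bounded distance of a set $U$. Then
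\begin{equation}\label{net}
\|x\|\le C\big(\|x_U\|+\|\nabla x\|\big),
\end{equation}
where $x_U$ is the restriction of $x$ to $U$. To prove it, join each node to $U$ by a shortest path, and note that each edge and each node of $U$ lies on boundedly many of these paths. In $G$, the inequality applies both to the junctions of $\Gamma$ and to the centers of the bricks of $\mathcal B_G$.

\begin{lemma}\label{flow}
Let $u$ be a vector on the junctions of $\Gamma$ whose entries sum to zero. Then $u=\dv j$ for a flow $j$ with $\|j\|\le C\|u\|/\gamma$.
\end{lemma}

\begin{proof}
For each block $B$, choose a junction $v_B$ of a brick containing the center of $B$. If $B$ and $B'$ are adjacent, then $v_B$ and $v_{B'}$ are at bounded distance in $\Gamma$. Also, every junction of $\Gamma$ is at bounded distance in $\Gamma$ from some $v_B$.

Given a vector $w$ on the junctions, define $x$ on $G$ to be $w_{v_B}$ throughout block $B$. Let $m$ be the mean of $x$. Then
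\[ \sum_B|w_{v_B}-m|^2\le\|x-m\1\|^2\le\frac{\|\nabla x\|^2}{\lambda}
\le\frac{C}{\lambda}\|\nabla_\Gamma w\|^2 . \]
Applying (\ref{net}) in $\Gamma$ gives $\|w-m\1\|\le C\|\nabla_\Gamma w\|/\gamma$. So the second smallest eigenvalue of the Laplacian $\Delta_\Gamma$ is at least $c\gamma^2$. Now solve $\Delta_\Gamma w=u$, and put $j_{v,e}=w_v-w_{v'}$ for $e=\{v,v'\}$. Then $\dv j=u$ and $\|j\|^2=w^*u\le C\|u\|^2/\gamma^2$.
\end{proof}

\begin{lemma}\label{resolvent}
If $|z|=1$ and $x$ is a complex vector orthogonal to $\1$, then $\|(zI-A)x\|\ge c\gamma\|x\|$.
\end{lemma}

\begin{proof}
Let $\|x\|=1$, put $r=(zI-A)x$, and write $\|r\|=\eta^2\gamma$ with $\eta\ge0$. We suppose that $\eta$ is smaller than a suitable absolute constant and derive a contradiction.

Since $1-\|r\|\le\|Ax\|\le1$, we have $1-\|Ax\|^2\le2\|r\|$. Lemma \ref{energy} then gives
\begin{equation}\label{small}
x^*Sx\le C\eta^2\gamma,\qquad \|\nabla x\|\le C\eta .
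\end{equation}
In particular $\|\Delta x\|\le C\eta$. With $\zeta=(1-z)/h$, the definition of $r$ reads
\begin{equation}\label{eigen}
(K+S)x=\zeta x-\gamma\Delta x+r/h .
\end{equation}

We first bound $\zeta$. Let $U$ be the set of centers of the bricks of $\mathcal B_G$. The left side of (\ref{eigen}) vanishes on $U$, so $|\zeta|\,\|x_U\|\le C\eta\gamma$. By (\ref{net}) and (\ref{small}), $\|x_U\|\ge c$ when $\eta$ is small. Hence $|\zeta|\le C\eta\gamma$, and (\ref{eigen}) yields
\begin{equation}\label{KS}
\|(K+S)x\|\le C\eta\gamma .
\end{equation}

Next let $m$ be the mean of $x$ over the junctions of $\Gamma$. Let $u$ equal $x-m$ at these junctions and zero elsewhere. Lemma \ref{flow} and part 3 of Lemma \ref{hardware} provide a vector $\phi$ with
\[ K\phi=u,\qquad \phi^*S\phi=\|u\|^2,\qquad\|\phi\|\le C\|u\|/\gamma . \]
Since $K$ is antisymmetric,
\[ \|u\|^2=u^*x=-\phi^*Kx=\phi^*Sx-\phi^*(K+S)x . \]
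By (\ref{small}) and the Cauchy--Schwarz inequality for $S$, the first term on the right has modulus at most $C\eta\|u\|$. By (\ref{KS}), so does the second. Therefore $\|u\|\le C\eta$.

Finally, apply (\ref{net}) to $x-m\1$ and the set of junctions. This gives $\|x-m\1\|\le C\eta$. But $x$ is a unit vector orthogonal to $\1$, so $\|x-m\1\|\ge1$. For small $\eta$ this is a contradiction.
\end{proof}

\medskip
The last lemma is a discrete-time version of the quantitative Gearhart--Pr\"uss theorem; compare \cite{W}.

\begin{lemma}\label{GP}
Let $A$ be an operator of norm at most one on a finite-dimensional complex inner product space. Suppose that $s>0$ and that $\|(zI-A)x\|\ge s\|x\|$ for all $x$ and all $|z|=1$. Then $\|A^t\|\le\sqrt2\,\pi/(st)$ for $t\ge2$.
\end{lemma}

\begin{proof}
Put $y_k=\sin(\pi k/t)A^kx$ for $0\le k\le t$, and $y_k=0$ for other $k$. Apply the hypothesis to $\sum_k y_kz^{-k}$ and integrate over the unit circle. Parseval's identity gives
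\[ s^2\sum_k\|y_k\|^2\le\sum_k\|y_{k+1}-Ay_k\|^2\le\frac{\pi^2}{t}\|x\|^2 . \]
Since $\|A^kx\|\ge\|A^tx\|$ for $k\le t$, the left side is at least $s^2(t/2)\|A^tx\|^2$.
\end{proof}

\medskip
\noindent {\bf Proof of Theorem \ref{main}:} Part (c) has already been noted. The matrix $A$ fixes $\1$ and preserves its orthogonal complement. By Lemmas \ref{energy}, \ref{resolvent} and \ref{GP}, there is a $t_0\le C/\gamma$ such that $A^{t_0}$ has norm at most $1/2$ on that complement. Taking powers, and using $\|A\|\le1$, we get (b).

For (a), the average is preserved because the columns of $A_H$ sum to one, and the variance does not increase by Lemma \ref{energy}. Convergence follows from the usual argument for paracontractions \cite{EKN}, which we include.

Let $\xi$ be a limit point of $x(t)$, say $x(t_k)\to\xi$. Then $\|x(t)\|\ge\|\xi\|$ for all $t$. Suppose that $\xi$ is not constant. By (\ref{conn}), there are arbitrarily late times $s$ with $\Delta_{G(s)}\xi\ne0$, and at these times $A_{G(s)}\xi\ne\xi$ by Lemma \ref{energy}. Let $s_k$ be the first time $s\ge t_k$ at which $A_{G(s)}\xi\ne\xi$. The matrices used from $t_k$ until then fix $\xi$ and have norm at most one, so $x(s_k)\to\xi$.

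There are finitely many graphs $H$. So by Lemma \ref{energy} there is a $\theta>0$ with $\|A_{G(s_k)}\xi\|\le\|\xi\|-\theta$ for all $k$. Then $\|x(s_k+1)\|<\|\xi\|$ for large $k$, which is impossible. Every limit point is thus constant, and equals $\bar x\1$. \hfill {\bf q.e.d.}

\section{Lower bounds}

We now show that the order $\lambda^{-1/2}$ cannot be improved by a dissipative algorithm, and that the unusual weights in Theorem \ref{main} are needed.

\begin{theorem}\label{lower}
Let $G$ be a connected graph with $n\ge2$ nodes. Consider a rule (\ref{update}) for which $T_G(\epsilon)$ is finite for all $\epsilon>0$.
\begin{enumerate}
\item[(a)] If the rule is dissipative, then $T_G(1/2)\ge(8\lambda)^{-1/2}$.
\item[(b)] If its Jacobian at the origin is symmetric, then $T_G(1/2)\ge1/(2\lambda)$.
\item[(c)] If the rule is positive and $G$ is planar, then $T_G(1/2)\ge n^{2/3}/60$.
\end{enumerate}
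\end{theorem}

\medskip
\noindent {\bf Remark:} In the presence of a bottleneck, positivity costs more. Let $G$ consist of two equal squares joined by a single block. The effective resistance between any two nodes is $O(\log n)$, so $1/\lambda=O(n\log n)$. Theorem \ref{main} therefore halves the error in $O(\sqrt{n\log n})$ rounds. A doubly stochastic matrix, started from the indicator of one square, moves only a bounded amount through the joining block per round. It needs $\Omega(n)$ rounds.

\subsection{Proof of Theorem \ref{lower}.}

We start by linearizing, as in \cite{OT}. Let $f$ be the update map on $G$. The orbit of the origin converges to the origin and $f$ is continuous, so $f(0)=0$. Let $A=f'(0)$. By the chain rule, $A^tx=\lim_{s\downarrow0}f^t(sx)/s$. Hence the linear iteration with matrix $A$ has convergence time at most $T_G(\epsilon)$.

In particular $A^t\to\1\1^T/n$, so the rows and columns of $A$ sum to one. If $f$ is dissipative, then $\|A\|\le1$. If $f$ is positive, then $A$ is an irreducible doubly stochastic matrix, and again $\|A\|\le1$. If $A$ is symmetric, then $\|A\|\le1$ because its powers converge.

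Let $\sigma$ be the minimum of $\|x-Ax\|$ over unit vectors orthogonal to $\1$. In all three cases $0<\sigma\le2$. A minimizer satisfies $\|A^tx\|\ge1-t\sigma$, so
\begin{equation}\label{sigma}
T_G(1/2)\ge1/(2\sigma).
\end{equation}

Let $x$ be a unit eigenvector of $\Delta$ for $\lambda$. The rows of $A$ have norm at most one, so
\[ \|x-Ax\|^2=\sum_i\Big(\sum_{j\sim i}a_{ij}(x_i-x_j)\Big)^2\le2\lambda . \]
This proves (a). If $A$ is symmetric, then $I-A$ is positive semidefinite and
\[ \sigma\le x^T(I-A)x=\sum_{\{i,j\}}a_{ij}(x_i-x_j)^2\le\lambda , \]
which proves (b).

For (c) we use Hersch's inequality \cite{He}, in the form valid for metrics with conical singularities \cite[Theorem $A_1$ and Example 1.1]{K}. It says that on a surface homeomorphic to the sphere,
\begin{equation}\label{hersch}
\inf_u\ \frac{\int|\nabla u|^2}{\mbox{mean of }u^2}\le8\pi ,
\end{equation}
where $u$ ranges over nonzero smooth functions of mean zero. A discrete analogue of this inequality underlies the planar eigenvalue bound of Spielman and Teng \cite{ST} for symmetric weights. We build a surface adapted to the nonsymmetric matrix $A$.

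\medskip
\noindent {\bf The surface.} Draw in the sphere, without crossings, one arc $(i,j)$ for each $a_{ij}>0$, loops included. Put $\delta=\sqrt{\sigma/2}\le1$. For each node $i$ take a flat cylinder of circumference $2$ and height $\delta$. Divide its top circle into intervals, one for each end of an arc at $i$, in the cyclic order of the drawing. The length of an interval is the weight of its arc. Since $A$ is doubly stochastic, the outgoing intervals have total length $1$, and so do the incoming ones.

Copy the labels ``outgoing'' and ``incoming'' vertically to the bottom circle. At a point of that circle where the label changes, fold the two sides together until one of the two adjacent intervals is used up. Repeat on the shorter circle that remains. After finitely many folds the bottom is closed and the cylinder has become a disk. The outgoing part of the bottom has been matched with the incoming part in a way that preserves length.

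Finally, for each arc, glue together its two top intervals, respecting the orientation of the disks. The disks are then the faces of the dual of the drawing. They form a piecewise flat sphere with finitely many cone points.

\medskip
\noindent {\bf The estimate.} Let $u$ be smooth with mean zero. Let $g_i$, $V_i$ and $\mathcal E_i$ be its mean, its variance and its Dirichlet integral on cylinder $i$. Put $\mathcal E=\sum_i\mathcal E_i$, and note that $g$ is orthogonal to $\1$. Let $u_{ij}$ be the mean of $u$ on the interval of arc $(i,j)$, and put
\[ d_i=\sum_ja_{ij}u_{ij}-\sum_ja_{ji}u_{ji} . \]
We claim that
\begin{gather}
V_i\le\frac{\mathcal E_i}{2\pi^2\delta},\qquad d_i^2\le2\delta\mathcal E_i,\label{est1}\\
\sum_ja_{ij}(u_{ij}-g_i)^2\le\frac{\mathcal E_i}{2\delta}.\label{est2}
\end{gather}

The bound on $V_i$ is the Poincar\'e inequality on the cylinder. Next, $d_i$ is the integral of $\pm u$ over the top circle, with signs given by the labels. The same integral over the bottom circle vanishes because of the folding. So $d_i$ is the integral over the cylinder of plus or minus the vertical derivative of $u$, and the Cauchy--Schwarz inequality completes (\ref{est1}).

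For (\ref{est2}), let $\tilde u$ be the vertical average of $u$. Split $\mathcal E_i$ into its horizontal part $\mathcal E'$ and its vertical part $\mathcal E''$. On the top circle,
\[ \int(\tilde u-g_i)^2\le\frac{\mathcal E'}{\pi^2\delta},\qquad
\int(u-\tilde u)^2\le\frac{\delta\mathcal E''}{3}. \]
The first bound is Wirtinger's inequality. The second holds because $u-\tilde u=\int_0^\delta(y/\delta)\,\partial_yu\,dy$ there. Hence
\[ \int(u-g_i)^2\le\Big(\frac1{\pi^2\delta}+\frac\delta3\Big)\mathcal E_i\le\frac{\mathcal E_i}{2\delta}, \]
and (\ref{est2}) follows from Jensen's inequality.

Now solve $(I-A)w=g$ with $\|w\|\le\|g\|/\sigma$. Double stochasticity gives
\[ \sum_{i,j}a_{ij}(w_i-w_j)^2=2w^Tg\le2\|g\|^2/\sigma . \]
Therefore
\begin{align*}
\|g\|^2&=\sum_{i,j}a_{ij}\,g_i(w_i-w_j)\\
&=\sum_{i,j}a_{ij}(g_i-u_{ij})(w_i-w_j)+\sum_id_iw_i\\
&\le\Big(\frac1{\sqrt{\delta\sigma}}+\frac{\sqrt{2\delta}}{\sigma}\Big)\sqrt{\mathcal E}\,\|g\| .
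\end{align*}
With our choice of $\delta$, this says $\|g\|^2\le4\sqrt2\,\sigma^{-3/2}\mathcal E$. Since $\sigma\le2$, adding the variances gives
\[ n\cdot(\mbox{mean of }u^2)=\|g\|^2+\sum_iV_i\le6\,\sigma^{-3/2}\mathcal E . \]
By (\ref{hersch}), $\sigma\le(48\pi/n)^{2/3}\le30\,n^{-2/3}$. Part (c) now follows from (\ref{sigma}). \hfill {\bf q.e.d.}

\section{Conclusions}

On thick regions of the planar lattice, the best dissipative local averaging algorithm halves the error in $\Theta(\lambda^{-1/2})$ rounds. On the square grid this is the order of the diameter, so at fixed accuracy memory can save only a constant factor. Several questions remain.

\begin{enumerate}
\item How small can the constants be made? We chose the layout to be easy to verify. A periodic pattern of weights with a small period might be of practical use.
\item Which graphs admit a dissipative algorithm with time $O(\lambda^{-1/2})$? Long lines do not, by \cite{OT}, while thick regions do. We do not know what happens on general $3$-connected graphs of bounded degree.
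\item Does the bound in Theorem \ref{lower}(a) hold, up to a constant, for every local averaging algorithm? A proof would have to extract some form of dissipation from convergence on all graph sequences.
\item How much of the speed in Theorem \ref{main} survives when links fail at random at a small rate?
\end{enumerate}

\end{document}
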